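# Understanding How Deep Transformers Denoise with Unlabeled Context: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth helps transformers in practice, but proofs that follow the training of all layers are rare and long. A recent theorem treats an attention-only transformer that classifies a Gaussian mixture from an unlabeled context. It states that gradient descent reaches a loss doubly exponentially small in the depth, and that each trained layer raises the signal-to-noise ratio (SNR) by a constant factor. This paper gives a short, self-contained proof. Symmetry reduces training to two scalars per layer, one recursion controls the forward pass, and a bound on the gradient by the loss controls every iteration after the second. The argument covers the whole parameter regime used in the original proof. It also allows greater depth and gives a smaller failure probability.

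## 1 Introduction

Transformers build their representations through many layers of attention. A basic question for theory is what each layer contributes once the model has been trained.

Wang et al. (2025) showed that suitably constructed attention layers denoise tokens at a linear rate. Li et al. (2025) showed that depth lets linear attention use unlabeled examples. Anonymous (2027), called *the source* below, analyzed a deep softmax transformer with all layers trained. Its main result, Theorem 3.2 there, bounds the loss and the SNR gain of every layer. Its proof, the only earlier one we know, follows four families of coefficients entry by entry. One induction compares them with an ideal network, and another compares them across iterations.

This paper proves the theorem without either comparison and uses none of the source's lemmas. Its contributions are as follows.

- We control the forward pass by one scalar recursion for the spread of the signal. Applied to all tokens, it shows that the signal grows. Applied within a class, it shows that attention is diffuse, so the noise barely grows.
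- We treat all iterations after the second at once. The loss is tiny on a neighborhood of the second iterate, so the gradient is too small to leave it.
- We obtain failure probability $e^{-cN}$ for $N$ tokens, simultaneously over layers, tokens and iterations. We also identify the range of depths in which the source's error term can hold.

Appendix B discusses related work and credits the ideas we use.

## 2 Problem Setting

We recall the data, model and algorithm of the source.

**Definition 2.1.** Fix a nonzero $\mu\in\mathbb R^d$ and $\sigma>0$, and let $P=I-\mu\mu^\top/\|\mu\|^2$. The input $X=[x_1,\dots,x_N]$ has columns
$$x_i=y_i\mu+\xi_i,\qquad y_i\sim\mathrm{Unif}\{\pm1\},\qquad \xi_i\sim\mathcal N(0,\sigma^2P),$$
where all labels and noise vectors are independent. The last column is the query. Put $\mathrm{SNR}_0=\|\mu\|/(\sigma\sqrt d)$.

**Deep transformer model.** Starting from $H_0=X$, let
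$$S_l=\mathrm{Softmax}(H_l^\top W_lH_l),\qquad H_{l+1}=H_l(I+S_l),\qquad l=0,\dots,L,$$
where the softmax normalizes each column. The $i$-th column of $H_l$ is $h_{l,i}$, and its SNR is
$$\mathrm{SNR}_{l,i}=\frac{|\langle h_{l,i},\mu\rangle|}{\|\mu\|\,\|Ph_{l,i}\|}.$$

**Training.** The margin is $F=y_Nv^\top h_{L+1,N}$. The population loss is $\mathcal L=\mathbb E\,\ell(F)$, where $\ell(x)=\log(1+e^{-x})$. Gradient descent with learning rate $\eta$ updates $v\in\mathbb R^d$ and $W_0,\dots,W_L\in\mathbb R^{d\times d}$, all starting from zero. A superscript $(t)$ marks iteration $t$.

## 3 Main Results

We work under the source's condition, with $N$ sufficiently large.

**Condition 3.1.**

1. $L=\Theta(\log N)$ and $L\ge\Omega\big(\log\log(\|\mu\|^2\max\{\mathrm{SNR}_0^2,1\})\big)$.
2. $\eta=\Theta(\|\mu\|^{-2})$.
3. $d\ge\Omega\big(\max\{N^2,\ 9^L\|\mu\|^2\,\mathrm{SNR}_0^{-4}\}\big)$.

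The source leaves three scale conventions implicit. We state them here and count them as part of the condition.

- *Depth.* The last step of its Appendix E.4 uses $4^L=O(\sqrt N)$. We assume only $4^L=o(N)$.
- *Signal strength.* The proof of its Lemma D.5 needs $\|\mu\|=\Omega(1)$. We assume the same.
- *The constant in item 1.* The proof of its Lemma D.4 absorbs $\|\mu\|^2$ into $\exp(-c2^L)$. The lower bound on $L$ permits this once its implied constant exceeds $1/\log2$, and we take it so. Then $\log\|\mu\|^2\le2^{\vartheta L}$ for a constant $\vartheta<1$, and hence
$$L\log(2+\|\mu\|)=o(2^L).\tag{3.1}$$

Appendix E shows that the source's statement is false if the depth constant is arbitrary or the signal is allowed to vanish.

**Convergence and SNR analysis.**

**Theorem 3.2.** *Under Condition 3.1 there is a constant $c>0$ such that the following hold for all $2\le t\le\exp(c2^L)$.*

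- *The loss satisfies $\mathcal L^{(t)}\le\exp(-c2^L)$.*
- *On an event of probability at least $1-e^{-cN}$ that does not depend on $t$, every layer $0\le l\le L$ and every token $i$ satisfy*
$$\frac{\mathrm{SNR}^{(t)}_{l+1,i}}{\mathrm{SNR}^{(t)}_{l,i}}\ge\frac{2-\epsilon_l}{1+p^2},\qquad p=\exp(-\Theta(\|\mu\|^2)),\qquad \epsilon_l=O\Big(\frac{4^l}N+\sqrt{\frac Nd}\Big).\tag{3.2}$$

The source states (3.2) for one layer at a time, with failure probability $\exp(-c2^L)+2e^{-\sqrt N}$ and error
$$\epsilon=O\big(\max\{N^{1/4}d^{-1/2},\ N^{-1/2},\ e^{-2^L},\ d^{-3/8}\}\big).$$
In its range $4^L=O(\sqrt N)$ we have $\epsilon_l=O(N^{-1/2})$, so Theorem 3.2 gives that bound.

The source's horizon is $T^*=\mathrm{poly}(\|\mu\|,N,2^L,d)$. It treats the inequality $T^*e^{-c2^L}\le e^{-c'2^L}$ as part of the definition of $T^*$; see its (D.19). Theorem 3.2 covers this horizon. In particular, it covers every such polynomial when $\log d=o(2^L)$. If $d$ is so large that $\mathrm{poly}(d)$ exceeds $\exp(c2^L)$, neither proof addresses the later iterations.

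## 4 Proof Sketch

The complete proof is in Appendices C and D.

*Part 1.* **Decomposition.** Orthogonal maps that fix $\mu$ preserve the problem. So each $W_l$ is described by a signal weight $\kappa_l$ and a noise weight $\lambda_l$. Two gradient steps give $\kappa_l=\Theta(\|\mu\|^2)$ and a negligible $\lambda_l$.

*Part 2.* **Signal growth and training dynamics.** A layer doubles a token's signal, up to a loss caused by attention to the opposite class. This attention decays exponentially in the squared signal, so its effects are summable over the layers. The margin is therefore of order $2^L$ near the second iterate, and the loss is at most $\exp(-c2^L)$. Backpropagation costs only a factor $\exp(o(2^L))$, so the weights hardly move again.

*Part 3.* **Layer-wise denoising.** Every attention weight is $O(1/N)$. The noise that a token collects in $l$ layers then has relative squared norm $O(4^l/N)$. The SNR thus grows at almost the same rate as the signal.

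## 5 Conclusion

Convergence and layer-wise denoising follow from a symmetry, two explicit gradient steps, and one stability estimate for the forward pass. That estimate holds on a whole neighborhood of the second iterate, so the features need not be followed through training. The behavior of the SNR after $\exp(c2^L)$ iterations remains open.

## A Notation

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. A bar denotes the average over the $N$ tokens, and $n_\pm$ are the two class sizes. Positive constants $c,C$ depend only on the constants in Condition 3.1 and may change between occurrences. We write
$$\phi(x)=-\ell'(x)=\frac1{1+e^x}.$$
This function is decreasing and satisfies $\phi^2\le\phi\le\ell$ and $|\phi'(x)|\le\min\{1,e^{-x}\}$.

## B Related Work

**Training dynamics of transformers.** The source is the closest work. From it we take the split into signal and noise coefficients, the view of attention as within-class averaging, and the plan of computing two steps and bounding the later drift. The symmetry argument in Lemma C.1 is also known. Muşat et al. (2025) use rotation invariance to confine population gradient descent to a low-dimensional subspace. Zhang et al. (2026) reduce the training of one layer to a few scalars. The covariance form of the softmax derivative and the inequality $|\ell'|\le\ell$ are standard.

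**Clustering and denoising by attention.** Coward et al. (2020) bound the diameter of a set of tokens by viewing attention as averaging, and Geshkovski et al. (2023) prove clustering for attention dynamics. Lutz et al. (2026) prove geometric growth of class margins for prescribed weights by following worst-case alignments. Lemma C.3 is in this spirit. It treats class imbalance and noise with the same recursion and allows any constant signal strength. Li et al. (2026) prove that one trained attention layer denoises by averaging tokens from the same component.

## C Proof of the First Part of Theorem 3.2: Training Convergence

Write
$$h_{l,i}=\alpha_{l,i}\,\mu+\sigma\sqrt{d-1}\,z_{l,i},\qquad z_{l,i}\in\mu^\perp\cong\mathbb R^{d-1}.$$
Put $q_{l,i}=(\alpha_{l,i},z_{l,i})$ and $s_{l,i}=y_i\alpha_{l,i}$. Then $s_{0,i}=1$, and $Z=[z_{0,1},\dots,z_{0,N}]$ has independent $\mathcal N(0,1/(d-1))$ entries. Each layer adds a convex combination of tokens:
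$$q_{l+1,i}=q_{l,i}+\sum_j[S_l]_{ji}\,q_{l,j}.\tag{C.1}$$
Hence the maxima over $i$ of $|\alpha_{l,i}|$, $\|z_{l,i}\|$ and $\|q_{l,i}\|$ at most double at each layer.

We state four lemmas, deduce the loss bound, and then prove the lemmas.

**Lemma C.1 (Scalar reduction).** *Every iterate has the form*
$$v=a\frac{\mu}{\|\mu\|^2},\qquad W_l=\kappa_l\frac{\mu\mu^\top}{\|\mu\|^4}+\lambda_l\frac{P}{\sigma^2(d-1)}.$$
*The coordinates of $\theta=(a,(\kappa_l)_l,(\lambda_l)_l)$ follow gradient descent on $\mathcal L(\theta)$ with the respective learning rates*
$$\eta_a=\eta\|\mu\|^2=\Theta(1),\qquad\eta_\kappa=\eta\|\mu\|^4=\Theta(\|\mu\|^2),\qquad\eta_\lambda=\eta\sigma^4(d-1)=O(9^{-L}).$$

In these coordinates $F=a\,s_{L+1,N}$, and the logits of layer $l$ are
$$U_{l,ji}=\kappa_l\alpha_{l,j}\alpha_{l,i}+\lambda_l\langle z_{l,j},z_{l,i}\rangle.\tag{C.2}$$
Let a dot denote the derivative in one of the $\kappa_k$ or $\lambda_k$. Differentiating (C.1) gives
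$$\dot q_{l+1,i}=\dot q_{l,i}+\sum_j[S_l]_{ji}\,\dot q_{l,j}+\mathrm{Cov}_j\big(q_{l,j},\dot U_{l,ji}\big),\tag{C.3}$$
where the covariance is over $j$ drawn from column $i$ of $S_l$.

**Lemma C.2 (Two steps).** *We have $a^{(2)}=\Theta(1)$ and $|\lambda_l^{(2)}|=O(9^{-L}/N)$. All the $\kappa_l^{(2)}$ have a common value $2\kappa=\Theta(\|\mu\|^2)$. Both $a^{(2)}$ and $\kappa$ are positive.*

Consider the cube $\mathcal K=\{\theta:\|\theta-\theta^{(2)}\|_\infty\le16^{-L}\}$. Since $\kappa=\Omega(1)$ and $4^L=o(N)$, every $\theta\in\mathcal K$ satisfies
$$c\le a\le C,\qquad \kappa\le\kappa_l\le3\kappa,\qquad|\lambda_l|\le2\cdot16^{-L}.\tag{C.4}$$

Let $\delta>0$ be a small constant and put $\tau=2\sqrt{N/(d-1)}=o(1)$. Define $\mathcal E$ as the event that
$$|\log(n_+/n_-)|\le\delta,\qquad (1-\tau)\|\beta\|\le\|Z\beta\|\le(1+\tau)\|\beta\|\quad\text{for all }\beta\in\mathbb R^N.\tag{C.5}$$
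The first requirement says $|\bar y|\le\tanh(\delta/2)$. Lemma F.1, and Lemma F.2 with $x=\sqrt N$, give $\mathbb P(\mathcal E^c)\le e^{-cN}$.

**Lemma C.3 (Forward pass).** *For a sufficiently small constant $\delta$, on $\mathcal E$, all $\theta\in\mathcal K$, $0\le l\le L$ and $i,j$ satisfy*
$$s_{l+1,i}\ge c2^l,\qquad\frac{s_{l+1,i}}{s_{l,i}}\ge\frac2{1+e^{-\kappa/2}},\qquad[S_l]_{ji}\le\frac CN.$$

**Lemma C.4 (Gradient bound).** *Uniformly on $\mathcal K$, $\ \|\nabla_\theta\mathcal L\|_\infty\le\exp(o(2^L))\sqrt{\mathcal L}$.*

*Proof of the first part of Theorem 3.2.* Let $\theta\in\mathcal K$. We have $F\ge c2^L$ on $\mathcal E$, and $|F|\le a2^{L+1}$ always. So, for a constant $c_1>0$,
$$\mathcal L(\theta)\le e^{-c2^L}+(1+a2^{L+1})e^{-cN}\le\exp(-c_12^L).$$
By (3.1), all three learning rates are at most $\exp(o(2^L))$. By Lemma C.4, a step from a point of $\mathcal K$ therefore moves each coordinate by at most $\exp(-c_12^L/3)$. Up to $\exp(c_12^L/4)$ such steps move it by at most $\exp(-c_12^L/12)\le16^{-L}$ in total. By induction,
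$$\theta^{(t)}\in\mathcal K\qquad\text{for }2\le t\le\exp(c_12^L/4),\tag{C.6}$$
and the loss bound follows. ∎

### C.1 Proof of Lemma C.1

The softmax and its derivative are bounded. By the chain rule, the derivatives of $F$ are bounded by a polynomial in $\|X\|$, locally uniformly in the weights. We may thus differentiate under the expectation.

Let $Q$ be orthogonal with $Q\mu=\mu$. The map $(v,(W_l))\mapsto(Qv,(QW_lQ^\top))$ is a linear isometry. It preserves $\mathcal L$, because $(QX,y)$ has the same law as $(X,y)$. At a point fixed by all these maps, the gradient is therefore fixed by them too. Zero is such a point, so every iterate is.

The fixed points are exactly those in the statement. Indeed, taking $Q=-I$ on $\mu^\perp$ forces $Pv=0$ and removes the off-diagonal blocks of $W_l$. The block on $\mu^\perp$ commutes with all orthogonal maps, so it is a multiple of the identity.

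The directions attached to the coordinates of $\theta$ are mutually orthogonal. A coordinate with direction $D$ thus has learning rate $\eta/\|D\|^2$, which gives the three formulas. Finally, item 3 of Condition 3.1 rearranges to $\sigma^4d/\|\mu\|^2=O(9^{-L})$. ∎

### C.2 Proof of Lemma C.2

While all $\kappa_l$ and $\lambda_l$ vanish, each layer is the linear map $q_i\mapsto q_i+\bar q$. With $u=y_N\bar y$, this gives
$$q_{l,i}=q_{0,i}+(2^l-1)\bar q_0,\qquad s_{l,N}=1+(2^l-1)u.$$
Since $\mathbb Eu^2=1/N$ and $4^L=o(N)$, we have $\mathbb E|s_{l,N}-1|=o(1)$ for $l\le L+1$.

At the first step $a=0$, so only $a$ moves. It becomes $a^{(1)}=\frac12\eta_a\mathbb E s_{L+1,N}=(\frac12+o(1))\eta_a$.

For the second step, differentiate in $\kappa_l$ or $\lambda_l$. All attention parameters are still zero, so the covariance in (C.3) vanishes except at layer $l$. There its signal coordinate is, respectively,
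$$(1-u^2)\alpha_{l,i}\qquad\text{or}\qquad\langle\zeta,z_{l,i}\rangle,\qquad\text{where }\zeta=\frac1N\sum_j(y_j-\bar y)z_{0,j}.$$
Each is a linear function of $q_{l,i}$, the same for every $i$. The remaining $L-l$ layers apply the map that takes $(q_{l,i})_i$ to $(q_{L,i})_i$. Hence
$$\partial_{\kappa_l}s_{L+1,N}=(1-u^2)s_{L,N},\qquad\partial_{\lambda_l}s_{L+1,N}=y_N\langle\zeta,z_{L,N}\rangle.$$
Given the labels, the second expression has mean $(1-u)/N$, because $\mathbb EZ^\top Z=I$ and $\sum_j(y_j-\bar y)=0$. The margin $F=a^{(1)}s_{L+1,N}$ depends only on the labels. Therefore
$$\begin{aligned}
a^{(2)}&=a^{(1)}+\eta_a\,\mathbb E[\phi(F)s_{L+1,N}],\\
\kappa_l^{(2)}&=\eta_\kappa a^{(1)}\,\mathbb E[\phi(F)(1-u^2)s_{L,N}],\\
\lambda_l^{(2)}&=\eta_\lambda a^{(1)}N^{-1}\,\mathbb E[\phi(F)(1-u)].
\end{aligned}\tag{C.7}$$
As $\phi$ is bounded and Lipschitz, the first two expectations equal $\phi(a^{(1)})+o(1)$. The third lies in $[0,2]$. ∎

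### C.3 Proof of Lemma C.3

By (C.4) and (C.5), the noise term in (C.2) has absolute value at most
$$2\cdot16^{-L}\cdot4^L(1+\tau)^2\le\nu:=3\cdot4^{-L}.$$
Take $\delta\le\min\{\kappa/4,\log2\}$, and $N$ large enough that $2\nu\le\delta$. Define
$$m_l=\min_is_{l,i},\qquad M_l=\max_is_{l,i},\qquad\rho_l=\frac{M_l-m_l}{m_l},\qquad r_l=\kappa_lm_l^2,\qquad g=\frac2{1+e^{-\kappa}}.$$
We show by induction that, for $0\le l\le L+1$,
$$m_l\ge g^l,\qquad\rho_l\le\tfrac14\kappa e^{-\kappa}.\tag{C.8}$$
This holds at $l=0$. Suppose that it holds up to some $l\le L$. Drop the layer index from $s,m,M,\rho,r$, and note that $r\ge\kappa$, $M\le2m$ and $\rho\le r/2$.

**One layer.** Let $\pi_i$ be the total attention that token $i$ pays to the opposite class. Then
$$s_{l+1,i}=s_i+(1-\pi_i)A_i-\pi_iB_i,\qquad\pi_i=\phi(w_i),\qquad w_i=\kappa_ls_i(A_i'+B_i')+b_i.\tag{C.9}$$
Here $A_i,A_i'$ lie between the smallest and largest $s_j$ in the class of $i$. Likewise $B_i,B_i'$ lie between the extremes of the opposite class, and
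$$|b_i-\log(n_{y_i}/n_{-y_i})|\le2\nu.$$

To see this, let $A_i,B_i$ be the attention-weighted class averages of $s_j$ in (C.1). Define $A_i',B_i'$ by
$$\sum_{j:\,y_j=y_i}e^{\kappa_ls_is_j}=n_{y_i}e^{\kappa_ls_iA_i'},\qquad\sum_{j:\,y_j\ne y_i}e^{-\kappa_ls_is_j}=n_{-y_i}e^{-\kappa_ls_iB_i'}.$$
The noise terms change each of these sums by a factor in $[e^{-\nu},e^\nu]$, which gives (C.9).

**Growth.** Since $|b_i|\le2\delta\le r/2$, we have $w_i\ge3r/2$. Also
$$\frac{\phi(r)}{\phi(3r/2)}=1+\frac{e^r(e^{r/2}-1)}{1+e^r}\ge1+\frac r4\ge1+\frac\rho2=\frac{m+M}{2m}.$$
So (C.9) yields
$$m_{l+1}\ge2m-(m+M)\phi(3r/2)\ge2m(1-\phi(r))=\frac{2m}{1+e^{-r}}.\tag{C.10}$$
In particular $m_{l+1}\ge g^{l+1}$.

**Spread.** We run one argument for two choices of a set $\mathcal P$ of token pairs and a number $\gamma$:

- all pairs, with $\gamma=4\delta$;
- pairs with equal labels, with $\gamma=4\nu$.

Put $\omega_l=\max_{(i,j)\in\mathcal P}|s_{l,i}-s_{l,j}|/m_l$, and fix $(i,j)\in\mathcal P$. In both cases, replacing $i$ by $j$ changes each of $s,A,B,A',B'$ by at most $m\omega_l$, and changes $b$ by at most $\gamma$. Thus
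$$|w_i-w_j|\le4\kappa_lMm\omega_l+\gamma\le8r\omega_l+\gamma.$$
Using $w_i,w_j\ge3r/2$ and $re^{-r/2}\le1$, we get
$$|\pi_i-\pi_j|\le e^{-3r/2}(8r\omega_l+\gamma)\le8e^{-r}(\omega_l+\gamma).$$
By (C.9), $|s_{l+1,i}-s_{l+1,j}|\le2m\omega_l+2M|\pi_i-\pi_j|$. Dividing by (C.10) gives
$$\omega_{l+1}\le(1+e^{-r})\big(\omega_l+16e^{-r}(\omega_l+\gamma)\big).$$
This implies the recursion
$$\omega_{l+1}+\gamma\le(1+33e^{-r_l})(\omega_l+\gamma).\tag{C.11}$$

The same recursion holds at all earlier layers. By (C.8), $r_k\ge\kappa g^{2k}\ge\kappa+k\kappa(g^2-1)$ for $k\le l$. Since $\kappa=\Omega(1)$, also $\kappa(g^2-1)=\Omega(1)$, and so
$$\sum_{k\le l}e^{-r_k}\le Ce^{-\kappa}.\tag{C.12}$$
Iterating (C.11) from $\omega_0=0$ gives
$$\omega_{l+1}\le\gamma\big(\exp(33Ce^{-\kappa})-1\big)\le C_1\gamma e^{-\kappa},\tag{C.13}$$
where $C_1$ does not depend on $\delta$. For the first choice of $\mathcal P$ we have $\omega_{l+1}=\rho_{l+1}$. A constant $\delta\le\kappa/(16C_1)$ therefore closes the induction.

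**The three conclusions.** By (C.10) and (C.12),
$$m_{l+1}\ge2^{l+1}\exp\Big(-\sum_{k\le l}e^{-r_k}\Big)\ge c2^l.$$
Next, (C.8) and (C.10) give
$$\frac{s_{l+1,i}}{s_{l,i}}\ge\frac{m_{l+1}}{M_l}\ge\frac2{(1+e^{-\kappa})(1+\rho_l)}\ge\frac2{1+(1+\kappa/2)e^{-\kappa}}\ge\frac2{1+e^{-\kappa/2}}.$$
Finally, use (C.13) for the second choice of $\mathcal P$. In any column, the logits of two tokens with equal labels differ by at most
$$\kappa_lM_lm_l\omega_l+2\nu\le3\kappa\cdot4^L\cdot4C_1\nu e^{-\kappa}+2\nu=O(1).$$
Their attention weights thus agree up to a constant factor. Each class has at least $N/3$ tokens and each column sums to one, so $[S_l]_{ji}\le C/N$. ∎

### C.4 Proof of Lemma C.4

Let $R=\max_i\|q_{0,i}\|\ge1$ and $G_l=\max_i\|\dot q_{l,i}\|$, so that $G_0=0$. We have $\|q_{l,i}\|\le2^lR$, and (C.2) and (C.4) give
$$|\dot U_{l,ji}|\le4^lR^2+6\kappa2^lR\,G_l.$$
The covariance in (C.3) has norm at most $\max_j\|q_{l,j}\|\cdot\max_j|\dot U_{l,ji}|$. Therefore $G_{l+1}\le(2+6\kappa4^lR^2)G_l+8^lR^3$, and
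$$1+G_{l+1}\le(2+6\kappa)8^LR^3(1+G_l).$$

Each $\|z_{0,i}\|^2$ is an average of squared standard Gaussians, and such a square has $k$-th moment $(2k-1)!!\le(2k)^k$. Minkowski's inequality gives $\mathbb ER^{2k}\le N(1+2k)^k$. Taking $k=3(L+1)$ and using (3.1),
$$\mathbb EG_{L+1}^2\le\exp\big(O(L^2+L\log(2+\kappa))\big)=\exp(o(2^L)).$$
Now $|\dot F|\le aG_{L+1}$ and $|\partial_aF|\le2^{L+1}$. For each partial derivative $\partial$, Cauchy–Schwarz and $\phi^2\le\ell$ give
$$|\partial\mathcal L|=|\mathbb E[\phi(F)\,\partial F]|\le\sqrt{\mathcal L}\,\sqrt{\mathbb E(\partial F)^2}\le\exp(o(2^L))\sqrt{\mathcal L}.\qquad∎$$

## D Proof of the Second Part of Theorem 3.2: Analysis of SNR Across Layers

By (C.6), it suffices to treat every $\theta\in\mathcal K$ on the event $\mathcal E$. Write $H_l=X(I+\Gamma_l)$, so that
$$\Gamma_0=0,\qquad\Gamma_{l+1}=\Gamma_l+\Gamma_lS_l+S_l.$$
The matrix $\Gamma_l$ is nonnegative and its columns sum to $2^l-1$. Every entry of $\Gamma_lS_l$ is an average of entries of $\Gamma_l$. By Lemma C.3 and induction, the entries of $\Gamma_l$ are therefore at most $C(2^l-1)/N$.

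Let $\beta_{l,i}$ be column $i$ of $I+\Gamma_l$. Then $z_{l,i}=Z\beta_{l,i}$ and
$$1\le\|\beta_{l,i}\|^2=1+2[\Gamma_l]_{ii}+\sum_j[\Gamma_l]_{ji}^2\le1+\frac{C(2^l-1)(2^l+1)}N.\tag{D.1}$$
Since (C.5) holds for all vectors at once, it applies to $\beta_{l,i}$ even though this vector depends on $Z$. With Lemma C.3 we obtain
$$\frac{\mathrm{SNR}_{l+1,i}}{\mathrm{SNR}_{l,i}}=\frac{s_{l+1,i}}{s_{l,i}}\cdot\frac{\|z_{l,i}\|}{\|z_{l+1,i}\|}\ge\frac2{1+e^{-\kappa/2}}\cdot\frac{1-\tau}{1+\tau}\Big(1+\frac{C4^{l+1}}N\Big)^{-1/2}.$$
This is (3.2) with $p=e^{-\kappa/4}$ and $\epsilon_l=O(\tau+4^l/N)$. ∎

## E Necessity of the Conventions on Depth and Signal

These examples are not used in the proof. Both satisfy items 1–3 of Condition 3.1 as written.

**Depth.** Fix $\chi>1/4$, and take
$$L=\lfloor\chi\log_2N\rfloor,\qquad\|\mu\|^2=\eta^{-1}=N,\qquad d=N^2,\qquad\sigma=3^{-L}/N.$$
For any weights, the identity in (D.1) and Cauchy–Schwarz give $\|\beta_{L+1,i}\|^2\ge1+4^L/N$. Hence on $\mathcal E$,
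$$\frac{\mathrm{SNR}_{L+1,i}}{\mathrm{SNR}_{0,i}}\le2^{L+1}\,\frac{1+\tau}{1-\tau}\,\big(1+4^L/N\big)^{-1/2}.$$
Here the source's error is $\epsilon=O(N^{-1/2})$. A union bound over the layers would make the left side at least $2^{L+1}(1-O(L/\sqrt N))$ with probability tending to one. This forces $4^L=O(L\sqrt N)$, contradicting $\chi>1/4$. So $1/4$ is the largest depth constant for which that error term holds in general, and Theorem 3.2 attains it.

**Signal strength.** Fix a large $N$, an admissible $L$, and $d=N^2$. Let $\|\mu\|\to0$ with $\eta=\|\mu\|^{-2}$ and $\sigma^2d=\|\mu\|^4/e$. Then $\eta_a=1$ and $\eta_\kappa,\eta_\lambda\to0$. By the exact formulas (C.7), $\kappa_l^{(2)}$ and $\lambda_l^{(2)}$ tend to zero, while $a^{(2)}=\Theta(1)$ does not change. Since $\mathbb Eu=1/N$, Jensen's inequality gives
$$\mathcal L^{(2)}\longrightarrow\mathbb E\,\ell\big(a^{(2)}(1+(2^{L+1}-1)u)\big)\ge\ell(2a^{(2)})=\Omega(1).$$
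Thus no bound $\exp(-c2^L)$ holds uniformly as the signal vanishes.

## F Auxiliary Lemmas

The proof relies on two published concentration bounds.

**Lemma F.1 (Hoeffding, 1963).** *If $y_1,\dots,y_N$ are independent uniform signs, then $\mathbb P(|\bar y|\ge x)\le2e^{-Nx^2/2}$ for all $x\ge0$.*

**Lemma F.2 (Vershynin, 2012, Corollary 5.35).** *Let $G$ be an $n\times N$ matrix of independent standard Gaussians, with $n\ge N$, and let $x\ge0$. With probability at least $1-2e^{-x^2/2}$, all singular values of $G$ lie in $[\sqrt n-\sqrt N-x,\ \sqrt n+\sqrt N+x]$.*
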